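# Short Proofs for Inference by the Most Fitting Covers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ng and Shinohara studied learners that conjecture, among the languages consistent with a sample, one with the fewest words up to a given length. They characterized the classes that such learners identify. They also constructed characteristic sets for unions of at most $k$ patterns with at most one variable occurrence, by analysing a staged decision procedure. We give short, self-contained proofs of both theorems. The first rests on the observation that a language which is a most fitting cover infinitely often must be the target. The second becomes a single application of the pigeonhole principle. That argument also halves the length of the substitutions required, and we show that the new length is optimal for every $k$ and every alphabet of at least two letters.

*Key words:* Inductive inference, Pattern languages, Characteristic sets, Most fitting covers

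## 1 Introduction

This paper concerns learning from positive data [7] when every conjecture must be a minimal explanation of the data seen so far. The classical requirement, MINL, is minimality under inclusion [2,4]. Ng and Shinohara [8] proposed instead to minimize the number of words of length at most $\ell$, which they called the fittest cover (FC) problem.

Their paper has two principal theorems, and we reprove both. The first [8, Theorem 4, with its companion Theorem 6] says that an FC learner succeeds exactly when every language in the class has a finite witness of its minimality. The original proof of sufficiency sorts the earlier hypotheses into two cases, and eliminates them with a length threshold, a set of separating words and a further long word. We replace this construction by a three-sentence lemma. For necessity we keep the diagonal idea of [8], which is the locking sequence argument of Blum and Blum [5], and only remove bookkeeping.

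The larger simplification concerns the second theorem [8, Theorem 23], which has by far the longest proof in that paper. FC solutions are also MINL solutions once $\ell$ is large enough to accommodate a characteristic set. Sato *et al.* [10] and Uemura and Sato [11] found such sets for unions of $k$ regular pattern languages when the alphabet is large compared with $k$. For patterns with at most one variable occurrence, Ng and Shinohara showed that over any alphabet of $s\ge2$ letters it suffices to substitute words of length at most $2r$, where

$$r=\left\lfloor \frac{k-1}{s-1}\right\rfloor+1 .$$

They prove a criterion for inclusion, turn it into a procedure that expands the variable on both sides, and bound the number of stages by counting the patterns used up at each stage.

We illustrate our approach with an example. Suppose that three such patterns together generate all words of length 3 over $\{a,b\}$, and we want to see that they generate $abbab$. Change its last three letters into its first three, one position at a time:

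$$bab,\quad aab,\quad abb,\quad aba .$$

One pattern must generate two of these four words, and any pattern that does so also generates $abbab$. The general proof is no harder. It treats the erasing and non-erasing cases together, and gives length $r$ in place of $2r$.

For $r=1$ this is the familiar pigeonhole argument for compactness over large alphabets (cf. [4]). The value of $r$ in general was suggested by Tarsi's lemma [1] and its form for $s$ letters [6]: a minimal cover of $\{1,\dots,s\}^r$ by subcubes that mentions every coordinate has at least $r(s-1)+1$ members. None of these results is used in our proofs. Ng and Shinohara later obtained size bounds for unions of tree patterns [9], whose proofs we have not compared with ours. We know of no earlier simplification of either theorem.

## 2 Preliminaries

We mostly keep the notation of [8]. Throughout, $\Sigma$ is a finite alphabet of *constants*, $s=card(\Sigma)\ge2$, and $\epsilon$ is the empty word. For $S\subseteq\Sigma^*$, $S^{\le\ell}$ consists of the words in $S$ of length at most $\ell$. If $S$ is finite and non-empty, $\lceil S\rceil$ is the greatest length of a word in $S$.

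The class $\mathbf P_{\le1}$ consists of the patterns $w\in\Sigma^+$ and $uxv$, where $u,v\in\Sigma^*$ and $x$ is a variable. Their non-erasing and erasing languages are

$$L(w)=L_\epsilon(w)=\{w\},\qquad L(uxv)=u\Sigma^+v,\qquad L_\epsilon(uxv)=u\Sigma^*v .$$

For a set $P$ of patterns, $L(P)$ and $L_\epsilon(P)$ are the unions of the languages of its members.

### 2.1 Inductive inference

A *text* for a non-empty language $L$ is an infinite sequence $T$ that lists exactly the words of $L$, possibly with repetitions. Its first $n$ terms form $T[n]$, and the set of these terms is $content(T[n])$. Let $\mathcal L=\{L_0,L_1,\dots\}$ be a family of non-empty languages. A *learner* maps finite sequences to indices. It *identifies* $\mathcal L$ if, on every text for every $L\in\mathcal L$, its conjectures are eventually one fixed index of $L$. In [8] membership in the $L_i$ is uniformly decidable, but we will not need this.

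A finite set $C\subseteq L$ is a *characteristic set* for $L$ within $\mathcal L$ if every member of $\mathcal L$ that includes $C$ includes $L$ [3].

## 3 Fittest covers as a strategy for inductive inference

We begin with covers by a single language. The two definitions below restate those of [8].

**Definition 1** *A language $L\in\mathcal L$* fits *$(S,\ell)$ if $S\subseteq L$ and $card(L^{\le\ell})\le card(L'^{\le\ell})$ for every $L'\in\mathcal L$ that includes $S$. On input $T[n]$ with content $S$, the learner **FCLnrConLen** outputs the least index of a language that fits $(S,\lceil S\rceil)$, and **FCLnrTxtLen** outputs the least index of a language that fits $(S,n)$.*

**Definition 2** *Let $L\in\mathcal L$. A finite set $W\subseteq L$ is*

*(1) a* witness of neighborhood minimality *for $L$ if $L$ fits $(S,\lceil S\rceil)$ for every finite non-empty $S$ with $W\subseteq S\subseteq L$;*

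*(2) a* witness of minimality *for $L$ if $L$ fits $(W,\ell)$ for all sufficiently large $\ell$.*

With or without witnesses, a wrong language can fit only finitely often.

**Lemma 3** *Let $T$ be a text for $L\in\mathcal L$, and let $\ell_n\to\infty$. If $L_j$ fits $(content(T[n]),\ell_n)$ for infinitely many $n$, then $L_j=L$.*

**Proof.** The language $L_j$ includes the contents of arbitrarily long initial segments of $T$, so $L\subseteq L_j$. Since $L$ is always among its competitors, $card(L_j^{\le\ell})\le card(L^{\le\ell})$ for arbitrarily large $\ell$. Hence $L_j^{\le\ell}=L^{\le\ell}$ for these $\ell$, and $L_j=L$. ∎

**Theorem 4 (Theorem 4 in [8])** ***FCLnrConLen** identifies a family $\mathcal L$ of infinite languages if and only if every $L\in\mathcal L$ has a witness of neighborhood minimality.*

**Proof.** ($\Leftarrow$) Let $T$ be a text for $L$, and let $i$ be the least index of $L$. Once the witness has appeared, $L_i$ fits at every step. As $L$ is infinite, $\lceil content(T[n])\rceil\to\infty$, so by Lemma 3 each $L_j$ with $j<i$ fits only finitely often. The conjectures therefore converge to $i$.

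($\Rightarrow$) Suppose that $L=\{w_1,w_2,\dots\}$ has no witness, and put $F_0=\emptyset$. Since $F_{m-1}\cup\{w_m\}$ is not a witness, it is included in a finite $F_m\subseteq L$ such that $L$ does not fit $(F_m,\lceil F_m\rceil)$. Listing $F_1,F_2,\dots$ in turn gives a text for $L$. At the end of the $m$-th block the content is $F_m$, so the conjecture is wrong there, for every $m$. ∎

**Theorem 5 (Theorem 6 in [8])** ***FCLnrTxtLen** identifies a family $\mathcal L$ if and only if every $L\in\mathcal L$ has a witness of minimality.*

**Proof.** ($\Leftarrow$) If $L$ fits $(W,n)$ and $W\subseteq S\subseteq L$, then $L$ fits $(S,n)$. So on any text for $L$, the language $L$ fits at all but finitely many steps. Lemma 3 with $\ell_n=n$ gives convergence to its least index.

($\Rightarrow$) If $L$ has no witness, then for every finite $S\subseteq L$ there are arbitrarily large $n$ such that $L$ does not fit $(S,n)$. Take any text for $L$, and repeat each term until such an $n$ is reached for the current content $S$. On the resulting text, infinitely many conjectures are wrong. ∎

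A characteristic set is a witness of both kinds. In particular, ***FCLnrTxtLen*** identifies every family whose members all have characteristic sets within it [8, Corollary 7].

**Remark 6** The learners of Definition 1 need not be computable, so [8] also allows them to compare only $L_0,\dots,L_n$ at step $n$. Lemma 3 and both ($\Leftarrow$) proofs still apply, because the target is eventually a candidate. Theorem 4 remains true in full: in ($\Rightarrow$), pad the $m$-th block with repetitions until a language that beats $L$ on $F_m$ is a candidate.

The ($\Rightarrow$) part of Theorem 5 is false for this variant. Let $L_0=L_1=L_2=\{a\}^+$, and for $j\ge1$ let $L_{j+2}=\{a,\dots,a^j\}\cup\{w\mid |w|\ge j+2\}$. The variant always outputs 0 on a text for $L_0$, since at step $n$ every different candidate has at least $2^n>n$ words of length at most $n$. It also identifies $L_{j+2}$, the only member that includes $\{a,\dots,a^j,b^{j+2}\}$. Yet $L_0$ has no witness of minimality, since for large $j$ the language $L_{j+2}$ beats it at length $j+1$.

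## 4 From FC to MINL

We now turn to unions. Everything in this section holds equally with $L_\epsilon$ in place of $L$.

**Definition 7 ([8])** *Let $S\subseteq\Sigma^*$ be finite and non-empty, and let $k\ge1$. A* cover *of $S$ is a set $P\subseteq\mathbf P_{\le1}$ of at most $k$ patterns, each generating a word of $S$, such that $S\subseteq L(P)$. A cover $P$ is*

*(1) an* FC solution at length $\ell$ *if it minimizes $card(L(P)^{\le\ell})$ among the covers of $S$;*

*(2) a* MINL solution *if no set $Q\subseteq\mathbf P_{\le1}$ of at most $k$ patterns has $S\subseteq L(Q)\subsetneq L(P)$.*

**Proposition 8 (cf. Theorem 12 in [8])** *Let $P$ be an FC solution at length $\ell$. If $L(P)$ has a characteristic set $C\subseteq L(P)^{\le\ell}$ within the languages of the covers of $S$, then $P$ is a MINL solution.*

**Proof.** Let $S\subseteq L(Q)\subseteq L(P)$ with $card(Q)\le k$. Removing from $Q$ the patterns that generate no word of $S$ leaves a cover $Q'$. The minimality of $P$ forces $L(Q')^{\le\ell}=L(P)^{\le\ell}\supseteq C$. Hence $L(P)\subseteq L(Q')\subseteq L(Q)$. ∎

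## 5 Characteristic sets for patterns with at most one variable occurrence

Fix $k\ge1$ and let $r=\lfloor (k-1)/(s-1)\rfloor+1$, so that

$$(r-1)(s-1)<k\le r(s-1).$$

**Definition 9** *For $P\subseteq\mathbf P_{\le1}$, the set $S_t(P)$ consists of the constant patterns in $P$ and the words $uwv$ with $uxv\in P$ and $1\le|w|\le t$. The set $S^0_t(P)$ is defined in the same way with $0\le|w|\le t$.*

### 5.1 Bounded unions

**Theorem 10** *Let $P,Q\subseteq\mathbf P_{\le1}$ be finite, with $card(Q)\le k$.*

*(1) If $S_r(P)\subseteq L(Q)$, then $L(P)\subseteq L(Q)$.*

*(2) If $S^0_r(P)\subseteq L_\epsilon(Q)$, then $L_\epsilon(P)\subseteq L_\epsilon(Q)$.*

**Proof.** In both parts we must show that $Q$ generates $uwv$ whenever $uxv\in P$ and $|w|>r$. Let $a_1\cdots a_r$ be the first $r$ letters of $w$, and $b_1\cdots b_r$ its last $r$ letters. These two pieces may overlap. Consider the words

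$$z(i,c)=u\,a_1\cdots a_{i-1}\;c\;b_{i+1}\cdots b_r\,v\qquad(1\le i\le r,\ c\in\Sigma),$$

where we require $c\ne b_i$ if $i>1$. They all lie in $S_r(P)$, and the number of pairs $(i,c)$ is $r(s-1)+1>k$. So a single pattern $q\in Q$ generates $z(i,c)$ and $z(j,d)$ for two different pairs, say with $j\le i$.

These two words have the same length. They differ at position $|u|+i$, where the first has $c$, and the second has $d\ne c$ if $j=i$ and $b_i\ne c$ if $j<i$. Thus $q$ has the form $u'xv'$, and neither the common prefix $u'$ nor the common suffix $v'$ reaches that position. In other words, $u'$ is a prefix of $ua_1\cdots a_{i-1}$, and $v'$ is a suffix of $b_{i+1}\cdots b_rv$. Therefore $q$ generates every word in

$$u\,a_1\cdots a_{i-1}\;\Sigma^+\;b_{i+1}\cdots b_r\,v,$$

and $uwv$ is one of them. ∎

Since $S_r(P)\subseteq S_{2r}(P)\subseteq L(P)$, part (1) contains the theorem of Ng and Shinohara.

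**Corollary 11 (Theorem 23 in [8])** *Let $P\subseteq\mathbf P_{\le1}$ be finite and $t=2\lfloor (k-1)/(s-1)\rfloor+2$. Then $S_t(P)$ is a characteristic set for $L(P)$ within $\{L(Q)\mid Q\subseteq\mathbf P_{\le1},\ card(Q)\le k\}$.*

Part (2) likewise gives the erasing version [8, Theorem 25]. That statement must be read with the empty substitution allowed, as it is in the proof given there. Otherwise $P=\{x\}$ and $Q=\{cx\mid c\in\Sigma\}$ would be a counterexample.

The length $r$ cannot be lowered.

**Proposition 12** *For every $k\ge1$ and $s\ge2$, both parts of Theorem 10 fail with $r-1$ in place of $r$.*

**Proof.** Take distinct $a,b\in\Sigma$, and let $P=\{xbb\}$ and

$$Q=\{a^icx\mid 0\le i\le r-2,\ c\in\Sigma-\{a\}\}\cup\{a^{r-1}bb\}.$$

Then $card(Q)=(r-1)(s-1)+1\le k$. Let $0\le|w|\le r-1$. Unless $w=a^{r-1}$, the first letter of $wbb$ other than $a$ is among the first $r-1$ positions and is not the last letter. Either way $wbb\in L(Q)$, so $S^0_{r-1}(P)\subseteq L(Q)$. However, $a^rbb\in L(P)-L_\epsilon(Q)$. ∎

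### 5.2 Patterns that meet a sample

A pattern that generates a word of $S$ has at most $\lceil S\rceil$ constants. The next two statements therefore give Theorem 26 and Corollary 27 of [8], with smaller bounds.

**Proposition 13** *If every pattern in $Q$ has at most $m$ constants, then Theorem 10 holds with $\min\{r,2m+1\}$ in place of $r$.*

**Proof.** Only the value $2m+1$ needs an argument. Let $uxv\in P$ and $|w|>2m+1$, and let $w'$ consist of the first $m+1$ letters of $w$ followed by its last $m$ letters. Some $q\in Q$ generates $uw'v$. This word is longer than $m$, so $q=u'xv'$ with $|u'|+|v'|\le m$. The longer word $uwv$ has the same first $m$ and last $m$ letters, so $q$ generates it too. ∎

**Corollary 14** *In both the erasing and the non-erasing case, every FC solution for $S$ at a length $\ell\ge\lceil S\rceil+\min\{r,2\lceil S\rceil+1\}$ is a MINL solution.*

**Proof.** Let $P$ be the solution and $t=\min\{r,2\lceil S\rceil+1\}$. By Proposition 13, $S_t(P)$, or $S^0_t(P)$ in the erasing case, is a characteristic set for the language of $P$ within the languages of the covers of $S$. Its words have length at most $\lceil S\rceil+t\le\ell$, so Proposition 8 applies. ∎

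## 6 Concluding remarks

We have derived the following results of Ng and Shinohara directly from the definitions.

(I) The characterizations of the two FC learners, from the fact that a wrong language fits only finitely often.

(II) The characteristic sets for bounded unions over $\mathbf P_{\le1}$, from one list of $r(s-1)+1$ words. The substitution length drops from $2r$ to the optimal value $r$.

The proof of (II) uses the single variable occurrence in an essential way: all words of a given length that a pattern generates carry its constants in the same positions. This fails for general regular patterns. Our argument therefore does not address the question, raised in [8], of similar length bounds for their unions over small alphabets.
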